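# Minimax Set Sizes for Cross-Validation Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal risk control (CRC) turns a trained predictor into a set predictor with average loss at most $\alpha$. Its cross-validation variant, CV-CRC, saves data by returning the union of the sets of many models, and it comes with no guarantee on the size of that union. This paper determines how much the sets must be enlarged, in the worst case over learners, when only $m$ examples may be withheld from training. Validation-based CRC matches an oracle that operates at risk $\alpha-\delta$, with $\delta$ of order $1/\sqrt m$. We introduce tilted CV-CRC, which returns the union of at most two models and attains $\delta$ of order $1/m$, up to logarithms, for $m$ up to the square root of the training set size. It controls every bounded monotone loss under exchangeability, and neither guarantee assumes any stability of the learner. Converse bounds that hold for all set predictors show that a size factor below two cannot improve on $1/\sqrt m$, and that no finite factor improves on $1/m$. When $m$ is below $1/\alpha$ and the learner makes no errors, the optimal factor is shown to be of order $1/(\alpha m)$.

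## I. Introduction

### A. Context and Motivation

Given a data set $\mathcal D$ of $N$ examples, conformal risk control (CRC) [1] produces a set predictor $\Gamma(x|\mathcal D)$ that satisfies

$$\mathbb E\big[\ell\big(y,\Gamma(x|\mathcal D)\big)\big]\le\alpha \tag{1}$$

whenever the examples and the test pair $(x,y)$ are exchangeable. The loss $\ell$ is bounded and decreases as the set grows. The miscoverage loss gives conformal prediction [2].

Condition (1) is useful only if the sets are small, and small sets require data both for training and for calibration. Validation-based CRC (VB-CRC) withholds $m$ examples from training, and its calibration is then precise only to order $1/\sqrt m$. Cohen, Park, Simeone and Shamai [3] proposed cross-validation CRC (CV-CRC), which uses every example for both purposes and returns the union of the sets of $K\ge1/\alpha-1$ models. They proved (1) and observed smaller sets in experiments.

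When the models disagree, however, their union can be $K$ times larger than each set. This leaves open the question that motivates the method: *can cross-validation provably save data for an arbitrary learner, and how much larger must the sets become in return?*

### B. State of the Art

The validity of cross-validation schemes is well understood. The jackknife+ has miscoverage at most $2\alpha$, and the jackknife-minmax, which CV-CRC extends, at most $\alpha$ [4]. Recent work randomizes the jackknife+ [5], sharpens CRC [6], and treats non-monotone losses through stability [7].

Guarantees that these schemes are also precise rely on algorithmic stability [4], [8], [9]. Without stability, the available guarantees have the order $1/\sqrt m$ of a single fold of size $m$ [10], [11]. The best division of the data for split conformal prediction is studied in [12]. On the converse side, [13] bounds the power of black-box tests of a learner's risk. We know of no published guarantee on set size that improves on the order of data splitting for all learners.

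### C. Main Contributions

We compare a set predictor that uses $N=n+m$ examples with the learner trained on $n$ examples and thresholded by an oracle. The ratio of their set sizes is the *inflation*.

- We introduce *tilted CV-CRC* (TCV-CRC), which chooses adaptively which examples to withhold. It has inflation at most two against an oracle with risk $\alpha-\tilde O(1/m)$ (Theorem 1). Thus $m$ withheld examples do the work of about $m^2$ validation examples, for every learner and every bounded monotone loss.
- We show that a union of $O(1+1/(\alpha m))$ models is valid for any $m\ge1$ (Theorem 2).
- We prove matching converses for all set predictors, including full conformal and meta-learned ones (Theorem 3).

The results are summarized below. The first row concerns average size. The others concern size with high probability, for fixed $\alpha$ and $m\le\sqrt n$, and $\ll$ hides logarithmic factors.

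| Risk of the oracle | Withheld examples | Optimal worst-case inflation |
|---|---|---|
| $0$ | $m\ll1/\alpha$ | order $1/(\alpha m)$ |
| $\alpha-\delta$ | $m\ll1/\delta$ | unbounded |
| $\alpha-\delta$ | $1/\delta\ll m\ll1/\delta^2$ | exactly $2$ |
| $\alpha-\delta$ | $m\gg1/\delta^2$ | $1$, by VB-CRC |

The proofs draw on several existing ideas. These are the stability of bagging [14], the joint error of two independently drawn models [15], testing by betting [16], noisy threshold tests [17], the subadditivity of the Hellinger distance [18], [19], and secret sharing for general access structures [20].

Sec. II sets up the problem, Sec. III presents the schemes, and Sec. IV the converses. Sec. V gives two examples and Sec. VI concludes. The proofs are in the supplementary material.

## II. Background

The data set consists of the pairs $(x_i,y_i)$ for $i=1,\dots,N$, where $N=n+m$, and the test pair has index $N+1$. We identify subsets of the data with their index sets. The loss satisfies

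$$0\le\ell\le1,\qquad \ell(y,\mathcal Y)=0,\qquad \Gamma_1\subseteq\Gamma_2\ \Rightarrow\ \ell(y,\Gamma_1)\ge\ell(y,\Gamma_2). \tag{2}$$

The size $|\Gamma|$ is any monotone and subadditive set function, such as cardinality or volume.

A *learner* maps a training set $A$ of $n$ examples to a nonconformity score, and hence to the nested sets

$$\Gamma_\lambda(x|A)=\{y'\in\mathcal Y:\ \mathrm{NC}((x,y')|A)\le\lambda\}.$$

The threshold lies in a finite grid $\Lambda$ or equals $\infty$, with $\Gamma_\infty=\mathcal Y$. The learner may be randomized and may depend on the order of the examples. Each training run then receives a fresh seed and a uniformly random order.

For i.i.d. data, let $R(\lambda|A)$ be the expected loss of $\Gamma_\lambda(x|A)$ given $A$. For a *margin* $\delta$ and a small probability $\eta$, the *oracle threshold* is

$$\lambda^*=\min\big\{\lambda\in\Lambda\cup\{\infty\}:\ \mathbb P\big(R(\lambda|A)>\alpha-\delta\big)\le\eta\big\}, \tag{3}$$

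where $A$ consists of $n$ i.i.d. examples. This definition places no restriction on how the predictions vary with $A$. We write $s(\lambda)$ for the supremum of $|\Gamma_\lambda(x|A)|$ over inputs and training runs. For residual scores it is the interval width, and for ranked lists it is the list length.

VB-CRC trains on $n$ examples. It picks the smallest threshold at which one plus the sum of the other $m$ losses is at most $\alpha(m+1)$. For $\delta\ge1/m$, Hoeffding's inequality gives

$$\mathbb P(\lambda^{\rm VB}>\lambda^*)\le\eta+e^{-2m(\delta-1/m)^2}. \tag{4}$$

So VB-CRC has inflation one at a margin of order $1/\sqrt m$.

## III. Tilted Cross-Validation Conformal Risk Control

### A. A Union of Two Models

To start, attach to each example $u$ an independent *mark* $\xi_u$, uniform on $[0,1]$. We say that a set $\Gamma$ *errs* on $u$ if $\ell(y_u,\Gamma)>\xi_u$. The probability of an error equals the expected loss.

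Fix a threshold $\lambda$. For an index set $C$, let $f_u(C)$ be the probability that $\Gamma_\lambda(x_u|A)$ errs on $u$ when $A$ is a uniformly random $n$-subset of $C\setminus\{u\}$. The data and marks are held fixed in this probability. Define the cross-validation error and the *disagreement*

$$F(C)=\frac1{|C|}\sum_{u\in C}f_u(C),\qquad V(C)=\frac1{|C|}\sum_{u\in C}f_u(C)\big(1-f_u(C)\big).$$

The scheme will use a second model with probability $\varepsilon\in(0,1]$. A second independent model lowers the error by at least $V(C)$. We take credit for half of the resulting gain, and set

$$U(C)=F(C)-\tfrac\varepsilon2V(C).$$

Given a failure probability $\beta\in(0,1)$ and an absolute constant $c$, let

$$\kappa=\lceil\log_2(|\Lambda|+1)\rceil,\qquad \theta=\frac{\beta}{20\kappa m^2},\qquad L=\log\frac1\theta,\qquad \delta=\frac{c\,\kappa L^3}{\varepsilon^3m}. \tag{5}$$

Also let $\alpha_0=\alpha-\delta/2$, $J=\lfloor m/2\rfloor$ and $b=9L/\varepsilon$.

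A **trial** of the threshold $\lambda$ starts from $C_0=\mathcal D$, $W_0=1$ and $T_0=0$. For $j=1,\dots,J$, it performs the following steps.

1. Set $W_j=W_{j-1}\dfrac{1+U(C_{j-1})}{1+\alpha_0}$ and $T_j=T_{j-1}+V(C_{j-1})$.
2. *Accept*, *reject* or *continue*, with probabilities proportional to $1/(m^2W_j)$, $e^{T_j-b}$ and $1$.
3. On continuing, reject if $j=J$. Otherwise, form $C_j$ by deleting one example $u\in C_{j-1}$, chosen with probability proportional to $1+f_u(C_{j-1})$.

If the trial accepts at step $\tau$, it draws $I\in\{0,\dots,\tau-1\}$ with probability proportional to $W_I$. It then returns $\Gamma_\lambda(\cdot|A)$ for a uniformly random $n$-subset $A$ of $C_I$.

A **search** runs trials in a bisection of $\Lambda$, moving to smaller thresholds after an acceptance and to larger ones after a rejection. It makes at most $\kappa$ trials. It returns the predictor of the last accepted trial, or $\Gamma_\infty$ if there is none.

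**TCV-CRC** runs one search. With probability $\varepsilon$ it runs a second search independently, with the same marks, and it outputs the union $\Gamma^{\rm TCV}(x|\mathcal D)$ of the returned sets.

The averages need not be computed exactly. For step 3, draw a uniform $u$ and one model, observe the error indicator $e$, and keep $u$ with probability $(1+e)/2$, repeating until an example is kept. For step 1, draw a uniform $u$ and two models, with error indicators $e$ and $e'$. Estimate $V$ and $U$ by averaging $e(1-e')$ and $e-\frac\varepsilon2e(1-e')$ over $m^4$ such draws. This version needs $O(\kappa m^5)$ training runs on average, and the next theorem covers both versions.

**Theorem 1.** *There is an absolute constant $c$ for which the following holds. Let $\alpha\in(0,1]$, and assume $m^2\le n$ and $\delta\le\alpha$. Fix any learner and any loss satisfying (2).*

*(a) For every exchangeable distribution, TCV-CRC satisfies (1).*

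*(b) For every i.i.d. distribution, let $\lambda^*$ be the oracle threshold (3) with the margin $\delta$ in (5) and $\eta=\theta^2$. With probability at least $1-\beta$, every returned threshold is at most $\lambda^*$, and hence $|\Gamma^{\rm TCV}(x|\mathcal D)|\le2s(\lambda^*)$ for all $x$. Moreover,*

$$\mathbb E\,|\Gamma^{\rm TCV}(x|\mathcal D)|\le(1+\varepsilon)\,s(\lambda^*)+\beta|\mathcal Y|.$$

Two effects produce the rate $1/m$. First, a deleted example is a fresh test point for all later models. Preferring to delete errors therefore amounts to betting on them, and an excess $\delta$ of cross-validation error over true risk can last for only about $L/\delta$ steps.

Second, the absence of one example changes the law of a search by $\tilde O(1/m)$ in squared Hellinger distance. The cap on the total disagreement $T_j$ enforces this for every learner. For one model, such a change could raise the risk by its square root. For a union of two, the increase is only proportional to the squared distance.

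### B. Few Withheld Examples

Both Theorem 1 and VB-CRC need $m$ to be at least of order $1/\alpha$. Below that value, models can be traded for examples. Let $\hat\lambda$ be the smallest threshold with $F(\mathcal D)\le\alpha/24$. Let $\Gamma^{(k)}(x|\mathcal D)$ be the union of the sets $\Gamma_{\hat\lambda}(x|A)$ over $k$ independent uniform $n$-subsets $A$ of $\mathcal D$. Write $\bar R(\lambda)$ and $\bar s(\lambda)$ for the expected loss and size of the learner trained on $n$ examples.

**Theorem 2.** *Let $m\ge1$, $N+1\ge3/\alpha$ and $k=1+\lceil6/(\alpha m)\rceil$. For any learner, any loss satisfying (2) and any exchangeable distribution, $\Gamma^{(k)}$ satisfies (1). Furthermore, $\mathbb P(\hat\lambda>\lambda)\le24\bar R(\lambda)/\alpha$ for every $\lambda\in\Lambda$. If $\bar R(\lambda)=0$, then $\mathbb E|\Gamma^{(k)}(x|\mathcal D)|\le k\,\bar s(\lambda)$.*

## IV. Converse Bounds

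In this section, the loss is miscoverage and the size is cardinality. The learner has a single finite threshold, which we omit from the notation. A *set predictor* is any randomized map from $N=n+m$ examples and a test input to a set. It may be designed with full knowledge of the learner and may use unlimited computation.

**Theorem 3.** *Let $\alpha\le1/4$.*

*(a) Let $2\le m\le n$ and $\eta>0$, and let $k\ge1$ be an integer. Set*

$$\delta=\frac{\alpha}{16\sqrt m}\ \text{ if }k=1,\qquad \delta=\frac{\alpha}{32m}\ \text{ if }k\ge2.$$

*There are finite spaces $\mathcal X,\mathcal Y$ and a learner that outputs singletons, with the following property. For every set predictor satisfying (1) under all i.i.d. distributions, some i.i.d. distribution has*

$$\mathbb P\big(R(A)>\alpha-\delta\big)\le\eta\qquad\text{and}\qquad\mathbb P\big(|\Gamma(x|\mathcal D)|>k\big)>\frac{\alpha^2}{128m}.$$

*(b) Let $m\ge1$, and let $n$ be large enough given $\alpha$ and $m$. There are finite spaces and a learner with the following property. For every set predictor satisfying (1) under all exchangeable distributions, some i.i.d. distribution has*

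$$\bar R=0\qquad\text{and}\qquad\mathbb E|\Gamma(x|\mathcal D)|\ge\frac{\bar s}{300\,\alpha m}.$$

Taking $\beta=\alpha^2/(128m)$ costs only logarithmic factors in Theorem 1 and in (4). Part (a) therefore completes the last three rows of the table. Part (b) and Theorem 2 give the first row. In particular, when $m=1$, the inflation of order $1/\alpha$ suggested by the condition on $K$ in [3] cannot be avoided by any method.

The proofs draw the distribution from a fixed prior. The bounds thus persist for a meta-learned predictor that knows the task distribution exactly.

## V. Examples

The following examples illustrate the results and are not used in the proofs.

### A. Vector Regression

In the regression example of [3], the score is $2\|y-\hat y(x|A)\|_\infty$. The loss is the fraction of coordinates of $y$ missed by the projections of the set, and the size is the mean length of those projections. Hence $s(\lambda)=\lambda$. With probability at least $1-\beta$, TCV-CRC returns at most two intervals per coordinate, each no longer than the oracle's. This holds for any $\hat y$, including least squares near the interpolation threshold.

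Suppose that withholding $m$ examples raises the learner's risk by order $m/N$. The total margin of VB-CRC is then $m/N+1/\sqrt m$, which is at best of order $N^{-1/3}$. With $m$ of order $\sqrt N$, that of TCV-CRC is $\tilde O(N^{-1/2})$. This is the margin that (4) would give with a second data set of size $N$ reserved for validation.

### B. An Unstable Classifier

Consider a variant of the familiar parity learner. Inputs fall in $m$ equally likely cells, labels are fair bits, and the learner predicts the parity of the training labels in the cell of the input. Its risk is always $1/2$.

With probability about $1/e$, a withheld example is the only one withheld from its cell. It is then misclassified exactly when the whole cell has odd parity. These $m$ parities make $F(\mathcal D)$ fluctuate by order $1/\sqrt m$, however large $N$ is. So even averaging over all folds does not improve the order of the usual cross-validation estimate, while Theorem 1 still applies.

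## VI. Conclusion

We have shown that cross-validation saves calibration data for every learner, and that the union of models is essential to the saving. Two models reduce the number of withheld examples from $1/\delta^2$ to $1/\delta$, up to logarithms. For fixed $\alpha$, further models cannot improve this order.

The results concern rates. The constants and the training cost of TCV-CRC are large, and we have not evaluated it numerically. Open problems include a practical implementation, a training-conditional version of Theorem 1(a), and the optimal joint dependence on $\alpha$ and $\delta$ when both are small.

---

# Supplementary Material

## Appendix A. Proof that TCV-CRC Achieves the Target Risk

This appendix proves Theorem 1(a). The notation $O(\cdot)$ hides absolute constants that do not depend on $c$. We use $m/n\le1/m$ and $L\ge1+\log m$ throughout.

For distributions on a finite set, let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For $p,q\in[0,1]$, we write $\mathsf H^2(p,q)$ for the distance between the two Bernoulli laws. The next three lemmas are proved in Appendix B. Lemma 2 is an entropic form of the stability of bagging [14], and Lemma 3 is a truncated form of the subadditivity in [18], [19].

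**Lemma 1.** *(i) With $h=\mathsf H^2(p,q)$, we have $(q-p)^2\le h$ and $|q-p|\le2\sqrt{p(1-p)h}+h$.*

*(ii) If $P$ and $Q$ are proportional to nonnegative weights $w$ and $w'$, then $\mathsf H^2(P,Q)\le4\sum(\sqrt w-\sqrt{w'})^2/\sum w$.*

**Lemma 2.** *Let $|C|\ge n+1+m/2$, $u\in C$ and $f=f_u(C)$. Then*

$$\frac1{|C|-1}\sum_{t\in C\setminus\{u\}}\mathsf H^2\big(f,f_u(C\setminus\{t\})\big)\le\frac2m\Big(2Lf(1-f)+\frac1m\Big).$$

**Lemma 3.** *Let $P$ and $Q$ be laws of a finite sequence of finitely valued variables. Let $h_i$ be the squared Hellinger distance between their conditional laws of the $i$-th variable given the past. Then $\mathsf H^2(P,Q)\le14\,\mathbb E_P\min\{1,\sum_ih_i\}$.*

When $U$ and $V$ are estimated, we draw the estimates for all pairs $(\lambda,C)$ in advance, independently for each search. This leaves the law of a search unchanged, since it visits no pair twice. An entry of this table is *accurate* if both of its estimates are within $m^{-3/2}$ of the truth. By Hoeffding's inequality, an entry is inaccurate with probability at most $4e^{-2m}$.

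**Step 1: Reduction to a reference search.** Give the test pair a mark, and condition on all the marked examples in $\mathcal B=\{1,\dots,N+1\}$. Write $\operatorname{avg}_t$ for the average over $t\in\mathcal B$.

The *transcript* of a search lists its decisions, its deleted indices and its draws of $I$. Let $Q_t$ be the law of the transcript when the data set is $\mathcal B\setminus\{t\}$. Let $P$ be its law for a *reference search*, whose trials start from $\mathcal B$ and use the exact $U$ and $V$.

A transcript determines the returned threshold $\lambda$. It also determines the set $S$ of the first $I$ indices deleted in the last accepted trial. Let $g_t=f_t(\mathcal B\setminus S)$ at that threshold, with $g_t=0$ if $\lambda=\infty$. Set

$$q_t=\mathbb E_{Q_t}[g_t],\qquad p_t=\mathbb E_P[g_t].$$

Then $q_t$ is the probability that a search on $\mathcal B\setminus\{t\}$ returns a set that errs on $t$. A union errs only if both of its sets do. By exchangeability, the risk of TCV-CRC is therefore at most the expectation of $\operatorname{avg}_t\psi(q_t)$, where $\psi(q)=q-\varepsilon q(1-q)$.

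Let $\phi(p)=p-\frac\varepsilon2p(1-p)$. The function $\psi$ is $2$-Lipschitz, and $4\sqrt{vh}\le\varepsilon v/2+8h/\varepsilon$ for $v,h\ge0$. Lemma 1(i) and the data-processing inequality thus give

$$\psi(q_t)\le\phi(p_t)+\frac{10}\varepsilon\,\mathsf H^2(P,Q_t). \tag{6}$$

**Step 2: The risk of the reference search.** The function $\phi$ is convex, $U(C)$ is the average of $\phi(f_u(C))$ over $u\in C$, and $|S|\le J$. Hence

$$\operatorname{avg}_t\phi(p_t)\le\mathbb E_P\big[U(C_I)\mathbf 1\{\lambda<\infty\}\big]+J/n.$$

The update of $W_j$ telescopes to

$$\sum_{i<\tau}W_i\big(U(C_i)-\alpha_0\big)=(1+\alpha_0)(W_\tau-1).$$

The draws of $I$ do not affect the course of the search. Given the rest of the transcript, the mean of $U(C_I)$ is therefore at most $\alpha_0$ whenever $W_\tau\le1$. A step with $W_j>1$ accepts with probability at most $1/m^2$, and there are at most $\kappa J$ steps. It follows that

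$$\operatorname{avg}_t\phi(p_t)\le\alpha_0+O(\kappa/m). \tag{7}$$

**Step 3: The effect of removing one example.** Consider one trial of the reference search, conditionally on the earlier trials. Let $\tau\le J$ be its number of steps and let $T=T_\tau$. Once $T_j\ge b$, each step continues with probability at most $1/2$. Since $V\le1/4$, we obtain

$$\mathbb E_P[T^2]=O(b^2). \tag{8}$$

For $t\in C$, define

$$h_t(C)=\frac1{|C|}\sum_{u\in C\setminus\{t\}}\mathsf H^2\big(f_u(C),f_u(C\setminus\{t\})\big),$$

and set $h_t(C)=0$ for $t\notin C$. Let $G_t=\sum_{j<\tau}h_t(C_j)$. Lemma 2 applies to each of these sets $C_j$, so on every path

$$\operatorname{avg}_tG_t=O\big((LT+1)/m\big). \tag{9}$$

The functions $\phi$ and $p(1-p)$ are $3/2$-Lipschitz and take values in $[0,1]$. By Lemma 1(i) and the Cauchy–Schwarz inequality, removing $t$ from $C$ changes each of $U(C)$ and $V(C)$ by at most

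$$3\sqrt{V(C)h_t(C)}+\tfrac32h_t(C)+1/n. \tag{10}$$

Let $W'_j$ and $T'_j$ be the values that the search on $\mathcal B\setminus\{t\}$ computes along the same deletions. Define

$$\Delta_j=\max_{i\le j}\max\big\{|\log W_i-\log W'_i|,\ |T_i-T'_i|\big\}.$$

Set $\Delta_j=\infty$ instead if $t\notin C_{j-1}$, or if the table entry of some $C_i\setminus\{t\}$ with $i<j$ is inaccurate. Let $Z_j=\min\{1,\Delta_j^2\}$.

The reference search is independent of the table. The probability that $\Delta_\tau=\infty$, averaged over $t$, is thus at most $J/n+4Je^{-2m}=O(1/m)$. Otherwise, summing (10) gives

$$\Delta_\tau\le3\sqrt{TG_t}+\tfrac32G_t+J/n+Jm^{-3/2}.$$

In that case $Z_\tau=O((T+1)G_t+1/m)$, because $\min\{1,G_t^2\}\le G_t$. By (8) and (9), taking expectations also over the table,

$$\operatorname{avg}_t\mathbb E\,[Z_\tau+G_t]=O(Lb^2/m). \tag{11}$$

**Step 4: The distance between the two laws.** Since $\mathsf H^2$ is convex, we may condition on the table before applying Lemma 3. We pad transcripts to a common length. The conditional laws of $Q_t$ are defined arbitrarily for the rest of any trial in which $t$ has been deleted.

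Suppose that $\Delta_\tau\le1$. Lemma 1 and the bound $e^{\Delta/2}-1\le\Delta$ on $[0,1]$ control the three kinds of random choices in the trial.

- A deletion from $C_j$ contributes at most $h_t(C_j)+8/n$. Indeed, the weight of $t$ changes by at most $2$, and all other weights are at least $1$.
- The decision at step $j$ contributes at most $4\pi_jZ_j$, where $\pi_j$ is the probability that the reference accepts or rejects in that decision.
- The draw of $I$ contributes at most $4Z_\tau$.

Let $X$ be the sum of the contributions in this trial. If $\Delta_\tau>1$, then $Z_\tau=1$. In all cases, therefore,

$$\min\{1,X\}\le G_t+8J/n+4\sum_{j\le\tau}\pi_jZ_j+4Z_\tau .$$

Since $Z_j$ is determined before decision $j$, we have $\mathbb E\sum_{j\le\tau}\pi_jZ_j\le\mathbb E Z_\tau$. Summing over at most $\kappa$ trials and using (11), Lemma 3 gives

$$\operatorname{avg}_t\mathsf H^2(P,Q_t)=O\Big(\frac{\kappa L^3}{\varepsilon^2m}\Big).$$

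With (6) and (7), this yields $\operatorname{avg}_t\psi(q_t)\le\alpha-\delta/2+O(\kappa L^3/(\varepsilon^3m))$. The right side is at most $\alpha$ when $c$ is large enough. ∎

## Appendix B. Proof of Lemmas 1–3

*Lemma 1.* The bound $(q-p)^2\le h$ is the usual comparison of the total variation and Hellinger distances. Let $P$ and $Q$ be the two Bernoulli laws. Then

$$q-p=\sum_{a\in\{0,1\}}(a-p)\Big[\big(\sqrt{Q(a)}-\sqrt{P(a)}\big)^2+2\sqrt{P(a)}\big(\sqrt{Q(a)}-\sqrt{P(a)}\big)\Big],$$

and the Cauchy–Schwarz inequality completes (i). Part (ii) is the Euclidean inequality $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$ applied to $a=\sqrt w$ and $a'=\sqrt{w'}$. ∎

*Lemma 2.* The examples of $C\setminus\{u\}$ left out of training form a uniform subset $S$ of size $r=|C|-1-n\ge m/2$. Removing $t$ from $C$ amounts to conditioning on $t\in S$.

Let $g(S)\in[0,1]$ have mean $\bar g>0$. Set $g_t=\mathbb E[g\,|\,t\in S]$ and $w_t=g_t/\bar g$. The $w_t$ average to one, so Maclaurin's inequality gives $\mathbb E\prod_{t\in S}w_t\le1$. Let $\mathbb E_g$ denote expectation under the density $g/\bar g$. By Jensen's inequality,

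$$\mathbb E_g\log\Big(\frac{\bar g}{g(S)}\prod_{t\in S}w_t\Big)\le0.$$

With the average taken over $t\in C\setminus\{u\}$, it follows that

$$r\operatorname{avg}_tw_t\log w_t=\mathbb E_g\sum_{t\in S}\log w_t\le\mathbb E_g\log(g/\bar g)\le\log(1/\bar g).$$

Multiply by $\bar g$, apply the result to the probability of erring on $u$ and to its complement, and add. The average divergence of $\mathrm{Bern}(f_u(C\setminus\{t\}))$ from $\mathrm{Bern}(f)$ is then at most $H_b(f)/r$, where $H_b$ is the binary entropy. The cases $f\in\{0,1\}$ are trivial.

The divergence dominates $\mathsf H^2$. Finally, with $a=\min\{f,1-f\}\le2f(1-f)$, we have $H_b(f)\le a\log(1/a)+a\le a(1+\log m)+1/m$. ∎

*Lemma 3.* Let $k$ be the length of the sequence, and let $Y_i$ be the square root of the likelihood ratio $Q/P$ of the first $i$ variables. Under $P$, we have $\mathbb E[Y_i\,|\,\text{past}]=Y_{i-1}(1-h_i/2)$, and $Y_i^2$ is a supermartingale.

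Let $\sigma$ be the first $i\ge0$ at which $Y_i\ge2$, or $h_1+\dots+h_{i+1}>1$, or $i=k$. This is a stopping time. With $\mu=\mathbb E\min\{1,\sum_ih_i\}$,

$$D:=2(1-\mathbb EY_\sigma)=\mathbb E\sum_{i\le\sigma}Y_{i-1}h_i\le2\mu,\qquad\mathbb E(Y_\sigma-1)^2\le D.$$

If $\sigma<k$, then either $Y_\sigma\ge2$, so that $Y_\sigma\le2(Y_\sigma-1)^2$, or else $Y_\sigma<2$ and $\sum_ih_i>1$. Hence

$$\mathsf H^2(P,Q)=2(1-\mathbb EY_k)\le D+2\,\mathbb E[Y_\sigma\mathbf 1\{\sigma<k\}]\le D+2(2D+2\mu)\le14\mu.\qquad ∎$$

## Appendix C. Proof of Theorem 1(b)

We first show that a trial of a fixed $\lambda\ge\lambda^*$ rejects with probability at most $\beta/(2\kappa)$. The law of the deletions does not involve the decisions or the table. We may thus generate the whole path $C_0,\dots,C_J$ first, and we write $C_i=C_{i-1}\setminus\{u_i\}$.

Let $r(C)$ be the average of $R(\lambda|A)$ over the $n$-subsets $A$ of $C$. Set $\alpha_1=\alpha-\delta+1/m$, and call $C$ *safe* if $r(C)\le\alpha_1$. For a fixed index set $C$, definition (3) and convexity give $\mathbb E(r(C)-\alpha+\delta)_+\le\eta$. So $C$ is unsafe with probability at most $m\eta$.

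Define

$$M_j=\prod_{i=1}^j\frac{1+F(C_{i-1})}{1+\alpha_1}.$$

Example $u$ is deleted from $C$ with probability $(1+f_u(C))/(|C|(1+F(C)))$. For any event $\mathcal E$ determined by the data and the first $j$ deletions, we therefore have

$$\mathbb E[M_j\mathbf 1_{\mathcal E}]=\mathbb E_{\rm unif}\Big[\mathbf 1_{\mathcal E}\prod_{i=1}^j\frac{1+f_{u_i}(C_{i-1})}{1+\alpha_1}\Big].$$

On the right, the deletions are uniform and independent of the data. Under that law, the mean of $f_{u_i}(C_{i-1})$ given the marked examples in $C_i$ is $r(C_i)$. Moreover, example $u_i$ enters neither the later factors nor the safety of $C_i,\dots,C_j$. Integrating out $u_1,u_2,\dots,u_j$ in this order gives

$$\mathbb E\big[M_j\mathbf 1\{C_1,\dots,C_j\text{ safe}\}\big]\le1,$$

$$\mathbb E\big[M_j\mathbf 1\{C_1,\dots,C_{j-1}\text{ safe},\ C_j\text{ unsafe}\}\big]\le2m\eta.$$

Recall that $\eta=\theta^2$. Also $e^{-2m}\le\theta$, since $\delta\le1$ implies $m\ge L$. By Markov's inequality, the following hold except with probability $J\theta+2Jm\theta+4J\theta$:

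- $M_j\le1/\theta$ whenever $C_1,\dots,C_j$ are all safe.
- $M_j\le\theta$ at the first $j\ge1$ for which $C_j$ is unsafe, if there is one.
- All table entries along the path are accurate.

Assume these three events, and let $W_j$ and $T_j$ denote the exact values. Since $(1+U)/(1+F)\le e^{-\varepsilon V/4}$,

$$W_j\le M_j\exp\Big(-\frac{\varepsilon T_j}4-\frac{j(\alpha_0-\alpha_1)}2\Big). \tag{12}$$

For large $c$ we have $J(\alpha_0-\alpha_1)\ge4L$. So $W_j\le\theta$ at the first unsafe set if there is one, and $W_J\le\theta$ if there is none. Let $\sigma\le J$ be the first step with $W_\sigma\le\theta$.

For $j<\sigma$, the sets $C_1,\dots,C_j$ are safe, and (12) gives $\theta<e^{-\varepsilon T_j/4}/\theta$. Therefore $T_\sigma\le8L/\varepsilon+1/4$. Estimation changes $\log W_j$ and $T_j$ by at most $Jm^{-3/2}\le1/2$. Each decision up to step $\sigma$ thus rejects with probability at most $e^{3/4-L/\varepsilon}\le3\theta$, and decision $\sigma$ continues with probability at most $2m^2\theta$. In total, the trial rejects with probability at most

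$$(8J+2Jm+2m^2)\,\theta\le10m^2\theta=\beta/(2\kappa).$$

Now consider the fixed sequence of at most $\kappa$ thresholds that bisection would visit if exactly those at least $\lambda^*$ were accepted. Draw a trial for each of them in advance. With probability at least $1-\beta/2$, none of those at least $\lambda^*$ is rejected. The search then either follows this sequence and returns $\lambda^*$, or leaves it by accepting a smaller threshold. In both cases it returns at most $\lambda^*$.

A union bound covers the two searches. The size bounds follow from subadditivity, since the expected number of searches is $1+\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

Condition on the marked examples in $\mathcal B$, as in Appendix A. Let $\lambda_t$ be the threshold computed from $\mathcal B\setminus\{t\}$, and let $q_t=f_t(\mathcal B)$ at that threshold. The risk is at most the expectation of $\operatorname{avg}_tq_t^k$. We claim that, for every $v\in(0,1)$,

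$$\operatorname{avg}_t\mathbf 1\{q_t\ge v\}\le\frac{2(1-v)}{vm}+\frac1{N+1}+\frac{\alpha}{6v}. \tag{13}$$

Let $g=\lceil2N(1-v)/(vm)\rceil$. If $g>N$, the claim is trivial. Otherwise, let $G$ consist of $g$ indices with the smallest thresholds. Evaluate all the functions $f$ below at the largest threshold in $G$.

For $t\notin G$, let $\bar f_t$ be the average of $f_t(\mathcal B\setminus\{u\})$ over $u\in G$. The definition of $\lambda_u$ and monotonicity give $\sum_{t\notin G}\bar f_t\le N\alpha/24$.

Fix $t\notin G$, draw a uniform $n$-subset $A$ of $\mathcal B\setminus\{t\}$, and let $e$ indicate an error on $t$. The hypergeometric count $X=|G\setminus A|$ has mean $\rho=gm/N\ge2(1-v)/v$ and satisfies $\mathbb EX^2\le\rho+\rho^2$. Furthermore, $\mathbb E[(1-e)X]=\rho(1-\bar f_t)$. By monotonicity and the Cauchy–Schwarz inequality,

$$1-q_t\ge\mathbb E[1-e]\ge\frac{\rho}{1+\rho}(1-\bar f_t)^2\ge\frac{1-v}{1-v/2}\,(1-2\bar f_t).$$

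Hence $q_t\ge v$ forces $\bar f_t\ge v/4$. At most $g+N\alpha/(6v)$ indices can therefore have $q_t\ge v$, which proves (13). Integrating (13) against $kv^{k-1}\,dv$ gives

$$\operatorname{avg}_tq_t^k\le\frac2{m(k-1)}+\frac1{N+1}+\frac{\alpha k}{6(k-1)}\le\alpha.$$

At a fixed $\lambda$ we have $\mathbb EF(\mathcal D)=\bar R(\lambda)$, so Markov's inequality bounds $\mathbb P(\hat\lambda>\lambda)$. If $\bar R(\lambda)=0$, then $\hat\lambda\le\lambda$ almost surely. The training subsets are drawn independently of the data, so subadditivity gives the size bound. ∎

## Appendix E. Proof of Theorem 3

### 1) A family of tasks

The construction has a label set $\mathbb Z_Q$, a population $\{1,\dots,M\}$, a coalition size $w$, two probabilities $p$ and $\rho$, and a noise law on $\mathbb Z_Q$. A *task* is drawn as follows, with all choices independent.

- Each member $i$ of the population receives a uniform label $c_i$.
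- Each $w$-subset $S$ of the population, called a *coalition*, is *flagged* with probability $p$ and receives a noise $\nu_S$.
- The *secret* of a flagged coalition is $\sum_{i\in S}c_i+\nu_S$ modulo $Q$. The secret of any other coalition is the extra symbol $Q$.
- The members of each coalition receive shares in $\mathbb Z_{Q+1}$ that are uniform subject to summing to its secret.

Given the task, examples are i.i.d. Each has a uniform identity $i$ and the label $c_i$. Its input consists of $i$, all the shares of $i$, and a copy of $c_i$ that is masked with probability $\rho$.

The shares held by a proper subset of a coalition are uniform and independent of everything else. A sample therefore carries information only about the secrets of the coalitions that it contains. If a flagged coalition consists of the test identity and $w-1$ training identities, subtracting their labels from its secret gives the *hint* $y+\nu_S$.

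Write $K_n=\binom n{w-1}$ and $K_N=\binom N{w-1}$. Let $P_1$ be the joint law of the task and the $N+1$ examples. We let $M\to\infty$ with all other parameters fixed, so the identities are distinct with probability $1-o(1)$. All $o(1)$ terms are uniform over set predictors, and hence $M$ can be fixed before the predictor is chosen.

### 2) Proof of part (a)

Take $w=\lceil(n+1)/m\rceil$. Then

$$\frac{\binom{N+1}w}{K_n}=\frac{N+1}w\prod_{j=1}^m\frac{n+j}{n+j-w+1}\le2m\Big(1-\frac1m\Big)^{-m}\le8m. \tag{14}$$

The learner outputs the label if it is unmasked. Otherwise, it outputs the hint of the first available flagged coalition in a fixed order, or $0$ if there is none.

Given distinct training identities, its errors at different masked new identities are independent, since they involve different labels and disjoint families of coalitions. So $R(A)$ converges in $P_1$-probability to a constant $R_\infty$. We will show that $R_\infty<\alpha-\delta$. By Markov's inequality, all but a fraction $o(1)$ of the tasks then satisfy $\mathbb P(R(A)>\alpha-\delta)\le\eta$. It remains to bound $P_1(|\Gamma|>k)$ from below, up to $o(1)$, by a constant larger than $\alpha^2/(128m)$.

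In both cases below, we compare $P_1$ with another mixture $P_0$ of tasks, under which the secrets are independent of the labels. Given distinct identities, a masked test label is then uniform and independent of $(\mathcal D,x)$. Condition (1) thus implies

$$\alpha\ge(1-k/Q)\big(\rho-P_0(|\Gamma|>k)\big)-o(1). \tag{15}$$

*Case $k=1$.* Let $\gamma=1/(8\sqrt m)$, $Q=2$, $\rho=\alpha(2+\gamma)$, $p=1/K_n$ and $\nu_S\sim\mathrm{Bern}(1/2-\gamma)$. A hint is available with probability at least $1-1/e>0.6$. Hence

$$R_\infty\le\rho\,(1/2-0.6\gamma)<\alpha(1-\gamma/2)=\alpha-\delta.$$

Let $P_0$ use uniform noise. By (15), $P_0(|\Gamma|>1)\ge\alpha\gamma-o(1)$.

Given distinct identities, the laws of the examples under $P_0$ and $P_1$ differ only through the noises of the flagged coalitions among the $N+1$ identities. Their number $G$ is binomial, with mean at most $8m$ by (14). Under $P_1$, the second moment of the likelihood ratio $P_0/P_1$ of these flags and noises is

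$$\mathbb E\,(1-4\gamma^2)^{-G}\le\exp\Big(8m\cdot\frac{4\gamma^2}{1-4\gamma^2}\Big)<1.7.$$

By the Cauchy–Schwarz inequality,

$$P_1(|\Gamma|>1)\ge\frac{\alpha^2\gamma^2}{1.7}-o(1)\ge\frac{\alpha^2}{109m}-o(1).$$

*Case $k\ge2$.* Let $\gamma=1/(32m)$, $\rho=\alpha(1+\gamma)$, $p=3\gamma/K_n$ and $\nu_S=0$. Then

$$R_\infty\le\rho\,e^{-3\gamma}\le\alpha e^{-2\gamma}<\alpha(1-\gamma)=\alpha-\delta.$$

Let $P_0$ have no flagged coalitions. For $Q$ large enough, (15) gives $P_0(|\Gamma|>k)\ge\alpha\gamma/2-o(1)$.

By (14), under $P_1$ no coalition among the $N+1$ identities is flagged with probability at least $1-24\gamma m=1/4$. Given this event and distinct identities, the examples have the same law as under $P_0$. Therefore

$$P_1(|\Gamma|>k)\ge\frac{\alpha}{256m}-o(1)\ge\frac{\alpha^2}{64m}-o(1).$$

This proves part (a).

### 3) Proof of part (b)

Take $\rho=1$, noise uniform on the nonzero elements of $\mathbb Z_Q$, and

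$$w=\lceil2\alpha(N+1)\rceil,\qquad\pi=\frac1{2(K_N-K_n)},\qquad Q-1=\lceil4(1-\pi)^{-K_N}\rceil,\qquad p=(Q-1)\pi.$$

The ratio $(K_N-K_n)/K_N$ is the probability that a random $(w-1)$-subset of $N$ points meets $m$ given points. It lies between $(w-1)/N$ and $m(w-1)/N\le3\alpha m$. Hence

$$K_N\pi\ge\frac1{6\alpha m}. \tag{16}$$

As $n$ grows, $K_N\pi$ and $Q$ stay bounded while $\pi\to0$. So $p\le1$ for large $n$.

Every hint is now a wrong label, and a given coalition names a given wrong label with probability $\pi$. The learner outputs all the labels that no available hint names. Its risk is zero on every task. Averaged over tasks, its expected size is

$$1+(Q-1)(1-\pi)^{K_n}+o(1)\le1+5(1-\pi)^{-(K_N-K_n)}+o(1)\le11+o(1). \tag{17}$$

From here on, condition $P_1$ on distinct identities. Define an exchangeable law by one change to $P_1$: before the shares are drawn, a uniformly chosen coalition among the $N+1$ identities is flagged and given noise zero. This coalition contains the test identity with probability $w/(N+1)\ge2\alpha$. Let $P_0$ be the law conditioned on that event. Condition (1) forces $P_0(y\in\Gamma)\ge1/2$.

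Let $\mathbf v$ list the hints of the $K_N$ coalitions in the sample that contain the test identity, with a blank for each unflagged one. Given $(y,\mathbf v)$, the law of $(\mathcal D,x)$ does not depend on $y$ and is the same under $P_0$ and $P_1$. If $\mathbf v$ has $a$ entries that are not blank, set $\omega(\mathbf v)=\pi^a(1-p)^{K_N-a}/Q$. Then

$$P_1(y,\mathbf v)=\omega(\mathbf v)\,\mathbf 1\{y\text{ is absent from }\mathbf v\},\qquad P_0(y,\mathbf v)=\frac{\omega(\mathbf v)}{K_N\pi}\,\mathbf 1\{y\text{ occurs exactly once in }\mathbf v\}.$$

Under $P_0$, the number of labels absent from $\mathbf v$ is a sum of negatively correlated indicators, with mean $(Q-1)(1-\pi)^{K_N-1}\ge4$. By Chebyshev's inequality, it is zero with probability at most $1/4$. Whenever it is positive, $\omega(\mathbf v)\le P_1(\mathbf v)$. Summing over $\mathbf v$ and over $y\in\Gamma$ gives

$$\frac14\le P_0(y\in\Gamma,\ \text{some label is absent from }\mathbf v)\le\frac{\mathbb E_{P_1}|\Gamma|}{K_N\pi}.$$

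By (16), the expected size of $\Gamma$, averaged over tasks, is at least $1/(24\alpha m)-o(1)$. Since $24\cdot11<300$, comparison with (17) shows that some task satisfies $\mathbb E|\Gamma|\ge\bar s/(300\alpha m)$. ∎
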